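# Boosting Past the Noise Rate Requires Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Without noise, an efficient weak learner can always be turned into an efficient strong learner whose memory grows only polylogarithmically with the accuracy. Under random classification noise of rate $\eta$, Kalai and Servedio showed how to boost to error close to $\eta$, and showed that black-box boosters can go no further if one-way functions exist. We prove limits on noisy boosting that use no complexity assumption and no black-box restriction.

We give an explicit class that is learnable, in polynomial time and small memory, to error any constant multiple of $\eta$. Yet reaching error $\epsilon$ from polynomially many examples takes about $\eta/(\epsilon(1-2\eta)^2)$ bits of memory. This is optimal, since that much memory suffices for every class of polynomial description length. The same class confirms the suggestion of Kalai and Servedio that statistical query algorithms with unlabeled examples cannot be boosted.

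Finally, we prove a converse to Kearns's theorem on noise tolerance. Running time aside, a class is learnable from polynomially many noisy examples, with memory whose exponent in $1/(1-2\eta)$ is below 2, if and only if it is learnable from polynomially many statistical queries and unlabeled examples.

## 1 Introduction

Schapire [17] proved that weak and strong PAC learning are equivalent, and asked what happens when labels are noisy. His proof also shows that accuracy is almost free in terms of space. Because his booster filters a stream of examples, every learnable class can be learned to error $\epsilon$ with memory $\mathrm{poly}(n,\log\frac1\epsilon)$.

Kalai and Servedio [12] studied the case in which each label is flipped independently with probability $\eta<\frac12$. Their booster also works by filtering, and it reaches error $\eta+\tau$ for any $\tau>0$. They proved that no efficient black-box booster gets below $\eta$, assuming one-way functions.

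That lower bound concerns a method of learning rather than learnability. Each concept class in its proof contains a single function, and so is trivial to learn. It leaves open whether some *class* is easy to learn down to the noise rate and hard to learn beyond it.

Kalai and Servedio raised a second question. Weak learners that use only statistical queries can be boosted to any accuracy despite noise [1, 13]. Some important noise-tolerant algorithms, such as the halfspace learner of [2], also inspect unlabeled examples. Section 1.3 of [12] suggests that boosting may be impossible for algorithms of this kind.

We settle the second question, and we settle the first for learners of bounded memory. Some restriction on the learner is to be expected in an unconditional result: if $\mathrm P=\mathrm{NP}$, every efficiently learnable class is efficiently learnable with noise.

### 1.1 Our Results

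Write $\rho=1-2\eta$. Our bounds are governed by the quantity
$$R=\frac{\eta}{\epsilon\rho^2}.$$

We first consider the class $\mathrm{SUB}$ of subspaces of a $\lceil\log n\rceil$-dimensional space over a finite field. For every constant $\alpha>0$, it can be learned to any error $\epsilon\ge\alpha\eta$ in polynomial time, with memory $\mathrm{poly}(n)+O(\log\frac1{\epsilon\rho})$ (Theorem 2). In particular, it has an efficient weak learner at every noise rate.

We then show that every learner for $\mathrm{SUB}$ that uses $\mathrm{poly}(1/\epsilon)$ examples needs $R\cdot\epsilon^{o(1)}$ bits of memory, whatever its running time (Theorem 8). Thus Schapire's theorem on space fails at every fixed positive noise rate. As $\eta\to0$, small memory suffices for error $\eta$ but not for error $\eta^{1.01}$.

The bound is essentially optimal. Memory $(1+R)\cdot\mathrm{poly}(n,\log\frac1{\epsilon\rho})$ suffices for every class (Theorem 12). So in the worst case, having a weak learner saves almost no memory beyond the noise rate.

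The class $\mathrm{SUB}$ also has a polynomial-time weak learner that uses statistical queries and unlabeled examples. It has no polynomial strong learner of this kind, with any amount of memory (Theorem 9). If we count queries rather than time, there may be no room for boosting at all: for every $\alpha<\frac12$, some class has polynomial complexity at error $\alpha+\tau$ and exponential complexity at error $\alpha-\tau$ (Theorem 10).

The two questions turn out to be closely connected. A class can be learned from polynomially many noisy examples with memory $\mathrm{poly}(n,\frac1\epsilon)\,\rho^{-2+\nu}$, for some $\nu>0$, if and only if it can be learned from polynomially many statistical queries and unlabeled examples (Theorem 11). For every class, then, the memory needed to tolerate noise is either logarithmic or essentially quadratic in $1/\rho$.

Theorem 2 gives polynomial-time algorithms. The upper bounds in Theorems 10–12 concern examples, queries and memory only.

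### 1.2 Our approach

A subspace of a $d$-dimensional space is determined by $d$ positive examples. While the error is at least comparable to $\eta$, a constant fraction of the apparent mistakes are real ones. We can then guess $d\approx\log n$ true positives in polynomial time. Far below the noise rate, almost every example labeled 1 is a mislabeled negative, and guessing fails.

To rule out all other strategies, we expand the distribution of the learner's final state according to the number of examples through which the target affects it. The Markov property reduces all terms of order above $k$ to terms of order $k$.

For the terms of order $i\le k$, we ask how many $i$-tuples of examples an $S$-bit state can be noticeably correlated with. If there were more than $i!\,S^i$, some of them would form a sunflower with $S+1$ petals. The petals represent independent rare events, and $2^S$ states cannot account for that many. Each of the few remaining tuples carries little information about the target, because of the noise.

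### 1.3 Related Work

The black-box lower bound of [12] was extended to Massart noise in [5], again assuming one-way functions.

Memory–sample tradeoffs for learning were developed by Steinhardt, Valiant and Wager [19], Raz [16], and Garg, Raz and Tal [10]. The closest result to our main lower bound is that of Garg, Kothari, Liu and Raz [9]. For classes whose matrix is a two-source extractor, they show that noise multiplies the memory lower bound by $1/\rho$. For parities they conjecture a factor of $1/\rho^2$.

Our bound has the quadratic dependence on $1/\rho$, as well as the dependence on $\eta/\epsilon$ that is needed to locate the noise rate. It applies to a smaller range of sample sizes than theirs and has a weaker dependence on $n$. Our proof is different. It uses a decomposition that Forbes and Kelley [8] applied to pseudorandom generators, together with the sunflower lemma [6].

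Connections between memory and statistical queries appear in [19, 7, 11]. Feldman [7] showed, using lines over a finite field, that unlabeled examples add power to statistical queries. Blum, Kalai and Wasserman [4] showed that at constant noise, and with unrestricted memory, statistical queries do not capture all efficient noise-tolerant learning.

We also use several known ideas. Guessing a clean subset goes back to Prange [15], and the query lower bound follows the method of [3]. Sherstov [18] used sparse random matrices to obtain small statistical query dimension under all distributions. Our converse uses Szörényi's elimination argument [20], and our general upper bound uses the martingale booster of Long and Servedio [14].

## 2 Preliminaries

A class $C=(C_n)$ consists of Boolean functions on a set $X$ of $\mathrm{poly}(n)$-bit strings. We assume throughout that $\log|C_n|\le\mathrm{poly}(n)$. Logarithms are to base 2.

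A noisy example is a pair $(x,y)$, where $x\sim\mathcal D$ and $y$ is $f(x)$ flipped with probability $\eta$. The error of $h$ is $\Pr_{\mathcal D}[h(x)\ne f(x)]$. An algorithm *reaches error $\epsilon$* if, for every $f\in C_n$ and every $\mathcal D$, its hypothesis has error at most $\epsilon$ with probability at least $2/3$. Algorithms are told $n$, $\epsilon$ and $\eta$. As usual, the confidence can be raised by repetition and testing.

**Definition 1.** *A learner with $T$ examples and $S\ge1$ bits has a read-only random string. For each value of this string it has an initial state $v_0\in\{0,1\}^S$ and arbitrary update rules $v_t=\delta_t(v_{t-1},x_t,y_t)\in\{0,1\}^S$ for $t\le T$. Its hypothesis is an arbitrary function of $v_T$.*

**Definition 2.** *A statistical query is a function $\chi:X\times\{0,1\}\to[0,1]$. An answer of tolerance $\tau$ is any number within $\tau$ of $E_{\mathcal D}[\chi(x,f(x))]$. An* SQU algorithm of complexity $Q$ *draws at most $Q$ unlabeled examples from $\mathcal D$ and makes at most $Q$ adaptive queries of tolerance $1/Q$.*

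**Fact 1** (Kearns [13]). *A statistical query of tolerance $\tau$ can be answered, with failure probability $\delta$, using $O(\log(2/\delta)/(\tau\rho)^2)$ noisy examples and $O(\log\frac2{\tau\rho\delta})$ bits.*

It is enough to keep a running sum of the unbiased estimates $\chi(x,0)+(\chi(x,1)-\chi(x,0))(y-\eta)/\rho$, each rounded to a multiple of $\tau/2$.

By storing its unlabeled examples and its answers, we can therefore run an SQU algorithm of complexity $Q$ with $\mathrm{poly}(Q/\rho)$ noisy examples and $\mathrm{poly}(n,Q)+O(\log\frac1\rho)$ bits.

## 3 Reaching the noise rate with small memory

Let $d=\lceil\log n\rceil$. The instance space of $\mathrm{SUB}_n$ is the disjoint union of the spaces $\mathbb F_{2^\ell}^{\,d}$ for $1\le\ell\le n$. A concept is the indicator of a linear subspace of one of them.

**Theorem 2.**

*(a) There is an SQU algorithm for $\mathrm{SUB}$ that reaches error $\epsilon$ with time and complexity $\mathrm{poly}(n)\,(2/\epsilon)^{O(d)}$. This is polynomial for every constant $\epsilon$.*

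*(b) For every constant $0<\alpha\le1$, there is a learner for $\mathrm{SUB}$ that reaches error $\epsilon$ from noisy examples whenever $\epsilon\ge\alpha\eta$. It uses time $\mathrm{poly}(n,\frac1\epsilon,\frac1\rho)$ and memory $\mathrm{poly}(n)+O(\log\frac1{\epsilon\rho})$.*

**Proof:** A *trial* starts with an empty list and the hypothesis $h=0$. In each of $d+1$ steps, it adds an instance to the list and lets $h$ be the indicator of the list's span. The trial is abandoned if two listed instances lie in different spaces.

Call a step *lucky* if the new instance has $f(x)=1$ and $h(x)=0$. Lucky steps preserve $h\le f$, and at most $d+1$ of them give $h=f$.

Suppose a step is lucky with probability at least $\lambda$ whenever $h\le f$ and $h$ has error more than $\epsilon/2$. Then a trial passes through a hypothesis of error at most $\epsilon/2$ with probability at least $\lambda^{d+1}$. We run $O(\lambda^{-d-1})$ trials, estimate the error of every hypothesis to within $\epsilon/4$, and keep the best so far.

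For (a), each step adds an unlabeled example, so $\lambda=\epsilon/2$.

For (b), each step waits for an example with $y=1$ and $h(x)=0$, abandoning the trial after $\lceil8/\epsilon\rceil$ draws. A draw is an accepted true positive with probability at least $\epsilon/4$. It is an accepted true negative with probability at most $\eta\le\epsilon/\alpha$.

So some draw is accepted with probability at least $1/2$, and it is a true positive with conditional probability at least $\alpha/(\alpha+4)$. Hence we may take $\lambda=\alpha/10$. Errors are estimated using Fact 1. Only two lists and a few counters are stored. ■

## 4 A lower bound on memory

Fix a distribution $\mathcal D$, a finite family of concepts $(f_j)_{j\in J}$, and a function $r:X\to[0,1]$. Put $g_j=f_j-r$. Expectations over $j$ are uniform, and those over $x$ are under $\mathcal D$.

**Definition 3.** *The family is* $\beta$-scattered around $r$ *if $E_{j,x}[\sigma_jh(x)g_j(x)]\le\beta$ for all $\sigma\in[-1,1]^J$ and all $h:X\to[-1,1]$. It is* $\epsilon$-separated *if no hypothesis has error at most $\epsilon$ for more than a quarter of the $f_j$.*

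Optimizing over $h$ or over $\sigma$ gives two equivalent forms of the first condition:
$$E_x\big|E_j\,\sigma_jg_j(x)\big|\le\beta\quad\text{for all }\sigma, \tag{1}$$
$$E_j\big|E_x\,h(x)g_j(x)\big|\le\beta\quad\text{for all }h. \tag{2}$$

**Theorem 3.** *Let $0<\eta<\frac12$. Let $p>0$ satisfy $r(x)(1-r(x))\le p$ for all $x$, and put $\kappa=p\rho^2/\eta$. Let $k\ge1$ and $T\ge\max\{1/\eta,1/\kappa\}$ be integers. Suppose the family is $\epsilon$-separated and $T^{-7k}$-scattered around $r$. Then every learner with $T$ examples and $S$ bits that reaches error $\epsilon$ on this family under $\mathcal D$ has*
$$S>\frac{2^{-13}}{\kappa\,k\,T^{2/k}}.$$

Throughout the proof, $\beta=T^{-7k}$. We fix a value of the learner's random string for which its success probability, averaged over $j$, is at least $2/3$.

### 4.1 Expanding the final state

Let $P_j$ be the distribution of a noisy example for $f_j$. Let $P_*$ be the reference distribution in which $x\sim\mathcal D$ and $\Pr[y=1\mid x]=\eta+\rho r(x)$. Then
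$$P_j(x,y)=P_*(x,y)\big(1+w(x,y)g_j(x)\big),\qquad w(x,y)=\frac{(2y-1)\rho}{P_*(y\mid x)},$$
and $|w|\le\rho/\eta\le T$.

We write $E_*$ for expectation over independent examples from $P_*$. Let $\mu_j$ and $\mu_*$ be the distributions of $v_T$ under $P_j$ and $P_*$. For a set $I$ of times, put
$$w_I=\prod_{s\in I}w(x_s,y_s),\qquad g_{j,I}=\prod_{s\in I}g_j(x_s).$$
Define signed measures on states by
$$\Lambda^{i}_{j,t}(v)=E_*\Big[\mathbf 1[v_t=v]\sum_{I\subseteq[t],\,|I|=i}w_I\,g_{j,I}\Big].$$

**Lemma 4.** $\displaystyle\|\mu_j-\mu_*\|_1\le\sum_{i=1}^k\|\Lambda^i_{j,T}\|_1+2\sum_{t=1}^T\|\Lambda^k_{j,t-1}\|_1.$

**Proof:** Let $\phi_t=w(x_t,y_t)g_j(x_t)$, so that $\mu_j(v)=E_*[\mathbf 1[v_T=v]\prod_t(1+\phi_t)]$. Let $e_i$ be the $i$th elementary symmetric polynomial. Grouping the monomials of degree above $k$ by their $(k+1)$st index, as in [8], gives
$$\prod_{t=1}^T(1+\phi_t)=1+\sum_{i=1}^ke_i(\phi_1,\dots,\phi_T)+\sum_{t=1}^Te_k(\phi_1,\dots,\phi_{t-1})\,\phi_t\prod_{s>t}(1+\phi_s).$$
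The constant contributes $\mu_*$, and the first sum contributes $\sum_i\Lambda^i_{j,T}$.

The contribution of the $t$th term of the last sum is obtained from $\Lambda^k_{j,t-1}$ in two stages. First we apply one update, with the example weighted by the signed measure $P_j-P_*$. This multiplies the norm by at most 2. Then we apply the remaining updates with examples from $P_j$. These are stochastic maps, so they do not increase the norm. ■

### 4.2 The terms of low order

**Lemma 5.** *Let $u=\sqrt{8kS\kappa}$ and suppose $u\le1$. Then $E_j\|\Lambda^i_{j,t}\|_1\le4u^i$ for all $1\le i\le k$ and $t\le T$.*

**Proof:** Below, $I$ and $I'$ range over the $i$-subsets of $[t]$. There are at most $T^k$ of these, and $|w_I|\le T^k$.

Let $\sigma_{j,v}$ be the sign of $\Lambda^i_{j,t}(v)$. These signs are constants that do not depend on the examples. Put $\psi_v(I)=E_j[\sigma_{j,v}\,g_{j,I}]\in[-1,1]$. Then
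$$E_j\|\Lambda^i_{j,t}\|_1=E_*\sum_Iw_I\,\psi_{v_t}(I). \tag{3}$$
Call $I$ *heavy for $v$* if $|\psi_v(I)|>T^{-3k}$. The sets that are not heavy for $v_t$ contribute at most $T^{-k}$ to (3).

*There are few heavy sets.* Fix $v$, $I$ and $s\in I$, and condition on all instances except $x_s$. Then $\psi_v(I)$ has the form $E_j[\sigma_jg_j(x_s)]$ for some fixed $\sigma\in[-1,1]^J$. By (1) and Markov's inequality, $I$ is heavy for $v$ with probability at most $\beta T^{3k}=T^{-4k}$.

A *sunflower* is a family of sets whose pairwise intersections all equal a common core. Consider a sunflower of $S+1$ distinct $i$-sets. Its petals are nonempty and disjoint. So, given the instances in the core, its members are heavy for $v$ independently, each with probability at most $T^{-4k}$.

By a union bound over states and sunflowers, the probability that some state has such a sunflower consisting of heavy sets is at most
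$$2^S\,(T^k\cdot T^{-4k})^{S+1}\le T^{-3k}.$$
This event contributes at most $T^{-k}$ to (3).

The Erdős–Rado lemma [6] says that any family of more than $i!\,S^i$ sets of size $i$ contains a sunflower with $S+1$ members. So outside the event above, the family $\mathcal H$ of sets heavy for $v_t$ has size at most $(kS)^i$. Its contribution to the sum in (3) is at most
$$Z=E_j\Big|\sum_{I\in\mathcal H}w_I\,g_{j,I}\Big|.$$
We set $Z=0$ on the exceptional event.

*Each set contributes little.* Since $f_j$ is Boolean,
$$|g_j(x)|=c(x)+(1-2r(x))\,g_j(x),\qquad\text{where } c=2r(1-r)\le\min\{2p,1\}.$$
Replace the factors of $|g_{j,I}|$ by the values $c(x_s)$, one at a time. After averaging over $j$, each replacement changes the product by $(1-2r(x_s))\,E_j[\sigma_jg_j(x_s)]$, where $\sigma\in[-1,1]^J$ does not depend on $x_s$. So by (1),
$$E_j|g_{j,I}|\le(2p)^i+\xi_I,\qquad\text{where }\xi_I\ge0\text{ and }E_*\xi_I\le k\beta. \tag{4}$$

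Suppose first that $\eta\le\frac14$. Then $\rho\ge\frac12$, so $2p\rho/\eta\le4\kappa$. The triangle inequality and (4) give
$$Z\le(4kS\kappa)^i+T^k\sum_I\xi_I.$$
Hence $E_*Z\le u^i+kT^{2k}\beta\le u^i+T^{-k}$.

Now suppose that $\eta>\frac14$, so that $2p\rho^2/\eta^2\le8\kappa$. The Cauchy–Schwarz inequality, the bound $g_{j,I}^2\le|g_{j,I}|$, and (4) give
$$Z^2\le(8kS\kappa)^i+T^{2k}\Big(\sum_I\xi_I+\sum_{I\ne I'}\big|E_j\,g_{j,I}\,g_{j,I'}\big|\Big).$$
For $I\neq I'$, apply (1) at a time $s\in I\setminus I'$. This shows that $|E_j\,g_{j,I}g_{j,I'}|$ has expectation at most $\beta$. The second term on the right therefore has expectation at most $2T^{4k}\beta\le T^{-2k}$. Again $E_*Z\le u^i+T^{-k}$.

In both cases (3) is at most $u^i+3T^{-k}$. Since $u^2\ge\kappa\ge1/T$, this is at most $4u^i$. ■

### 4.3 Proof of Theorem 3

If the claimed bound fails, then $u\le T^{-1/k}/32$. Lemmas 4 and 5 give
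$$E_j\|\mu_j-\mu_*\|_1\le8u+8Tu^k\le\tfrac12,$$
so the average statistical distance is at most $\frac14$.

The distribution $\mu_*$ does not depend on $j$. By $\epsilon$-separation, a state drawn from it yields a good hypothesis for a random $f_j$ with probability at most $\frac14$. The learner's average success probability is thus at most $\frac12$, a contradiction. ■

We record the form of the theorem that we need at high noise rates.

**Corollary 6.** *For all constants $c\ge3$ and $\nu>0$ there is a constant $B\ge1$ with the following property. For every sufficiently large $N$, there is a noise rate at which no learner with $(N/\rho)^c$ examples and $N^c\rho^{-2+\nu}$ bits reaches error $\epsilon$ on an $\epsilon$-separated, $N^{-B}$-scattered family.*

**Proof:** Take $\rho=N^{-a}$ with $a=\max\{1,(c+2)/\nu\}$. The learner then has at most $N^{-2}\rho^{-2}$ bits.

Let $p=\frac14$ and $T=\lceil(N/\rho)^c\rceil$, so that $\rho^{-2}\le1/\kappa\le T$ and $1/\eta\le T$. Choose constants $k$ and $B$ with $T^{2/k}\le N$ and $N^B\ge T^{7k}$. Theorem 3 requires more than $2^{-13}\rho^{-2}/(kN)$ bits, which the learner does not have once $N\ge2^{13}k$. ■

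As an illustration, the nonzero parities on $n$ bits are $2^{-n/2}$-scattered around $\frac12$ under the uniform distribution, by orthogonality. Taking $k=\lceil\log T\rceil$ in Theorem 3 shows that learning them needs $\Omega(\rho^{-2}/\log T)$ bits whenever $\eta\ge\frac14$ and $4\rho^{-2}\le T\le2^{\sqrt n/4}$.

## 5 Boosting past the noise rate is hard

We first note two consequences of being scattered around a constant.

**Lemma 7.** *Suppose a family is $\beta$-scattered around a constant $p\le\frac12$, and that $p-\epsilon\ge4\beta>0$. Then it is $\epsilon$-separated, and every SQU algorithm that reaches error $\epsilon$ on it has complexity at least $\beta^{-1/2}/2$.*

**Proof:** The error of a Boolean $h$ with respect to $f_j$ is
$$E_x[h+(1-2h)f_j]\ \ge\ p-\big|E_x[(1-2h)g_j]\big|.$$
By (2) and Markov's inequality, the error is at most $\epsilon$ for at most a quarter of the indices $j$.

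Now answer each query $\chi$ with $E_x[(1-p)\chi(x,0)+p\chi(x,1)]$. This differs from the true value by $E_x[(\chi(x,1)-\chi(x,0))g_j(x)]$. By (2), it violates tolerance $1/Q$ for at most a $Q\beta$ fraction of the indices.

Neither these answers nor the unlabeled examples depend on $j$. Against the oracle that gives these answers whenever they are valid, the average success probability is at most $\frac14+Q^2\beta$. Hence $Q^2\beta\ge\frac5{12}$. ■

We now choose the hard family inside $\mathrm{SUB}_n$. Let $2^{-n}\le\epsilon\le\frac1{16}$, and let $q$ be the power of two with $2\epsilon\le1/q<4\epsilon$. Let $\mathcal D$ be uniform on pairs $(a,b)\in\mathbb F_q^{d-1}\times\mathbb F_q$. For $s\in\mathbb F_q^{d-1}$, let $f_s$ be the indicator of the hyperplane $\langle a,s\rangle=b$.

Each $f_s$ has mean $1/q$, and $E[f_sf_{s'}]=1/q^2$ for $s\ne s'$. So the $q^{d-1}$ functions $f_s-1/q$ are orthogonal, each with squared norm at most $1/q$. By Cauchy–Schwarz, the family is $\beta$-scattered around $p=1/q$, with
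$$\beta=q^{-d/2}\le\epsilon^{d/4}. \tag{5}$$
For $d\ge8$ we have $p-\epsilon\ge\epsilon\ge4\beta$, so Lemma 7 applies.

**Theorem 8.** *Fix constants $c\ge1$ and $\nu>0$, and let $n$ be sufficiently large. Let $2^{-n}\le\epsilon\le1/n$, and let $\eta>0$ satisfy $1-2\eta\ge\epsilon^c$. Every learner that reaches error $\epsilon$ for $\mathrm{SUB}_n$ from at most $\epsilon^{-c}$ noisy examples uses at least*
$$\frac{\eta}{\epsilon(1-2\eta)^2}\cdot\epsilon^{\nu}$$
*bits of memory.*

**Proof:** We may assume that $R>1$, so $1/\eta<\epsilon^{-2c-1}$. Use the family above, with $p=1/q$ and $T=\lceil\epsilon^{-2c-1}\rceil$. Then $R/4\le1/\kappa\le T$.

Choose a constant $k$ with $T^{2/k}\le\epsilon^{-\nu/2}$. Since $d\to\infty$, (5) gives $\beta\le T^{-7k}$ for large $n$. Theorem 3 yields $S>2^{-15}R\,\epsilon^{\nu/2}/k$, which exceeds $R\epsilon^\nu$ for large $n$. ■

The consequences stated in Section 1.1 follow by taking $\epsilon=n^{-A}$ for a large constant $A$. Consider any learner for $\mathrm{SUB}$ with $\mathrm{poly}(n,\frac1\epsilon)$ examples.

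- At any fixed $\eta>0$, it cannot reach every error $\epsilon$ with memory $\mathrm{poly}(n)\,\epsilon^{-0.99}$. At $\eta=0$, memory $\mathrm{poly}(n)+O(\log\frac1\epsilon)$ is enough.
- With memory $\mathrm{poly}(n,\log\frac1\epsilon)$, it cannot reach error $\epsilon=\eta^{1+a}$ at all noise rates, for any fixed $a>0$. Theorem 2 does so for $a=0$.

Lemma 7 and (5) also give the following. Together with Theorem 2(a), it answers the question in Section 1.3 of [12].

**Theorem 9.** *For $n\ge256$ and $2^{-n}\le\epsilon\le\frac1{16}$, every SQU algorithm that reaches error $\epsilon$ for $\mathrm{SUB}_n$ has complexity at least $\frac12\epsilon^{-(\log n)/8}$. Thus weak and strong learnability are not equivalent for statistical query algorithms with unlabeled examples.*

### 5.1 A class that cannot be boosted at all

**Theorem 10.** *For every constant $0<\alpha<\frac12$ there is a class with the following properties.*

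*(a) For every $\tau>0$, an SQU algorithm of complexity $\mathrm{poly}(n,\frac1\tau)$ reaches error $\alpha+\tau$.*

*(b) For every constant $\tau>0$, an SQU algorithm that reaches error $\alpha-\tau$ has complexity $2^{\Omega(n)}$.*

*(c) For all constants $\tau,\nu>0$, no learner with $\mathrm{poly}(n,\frac1\rho)$ examples and $\mathrm{poly}(n)\,\rho^{-2+\nu}$ bits reaches error $\alpha-\tau$ at all noise rates.*

**Proof:** Choose $2^n$ concepts on $\{0,1\}^n$, setting each value $f_j(x)$ to 1 independently with probability $\alpha$. We need two properties of the resulting matrix.

- For every $t$, every $t\times t$ submatrix has density at most $\alpha+\sqrt{2n/t}$. By Hoeffding's inequality, this fails with probability at most $\sum_t4^{nt}e^{-4nt}<0.1$.
- The family is $2^{-n/2}$-scattered around $\alpha$ under the uniform distribution. It suffices to check sign vectors $\sigma$ and $h$, so this fails with probability at most $(4e^{-2})^{2^n}<0.3$.

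Fix a matrix with both properties. Parts (b) and (c) follow from Lemma 7 and from Corollary 6 with $N=n$.

For (a), let $\tau\le1$, $t=\lceil2n/\tau^2\rceil$ and $\zeta=\tau^2/(2t)$. Draw $O(n/\zeta^2)$ unlabeled examples. With high probability, the empirical mass of every point and of every set $f_j^{-1}(1)$ is within $\zeta$ of its true mass.

Call a point *frequent* if its empirical mass exceeds $\tau/t$. There are at most $t/\tau$ frequent points. Each has true mass at least $\tau/(2t)$, so one query reveals its label. Let $h_0$ be the indicator of the frequent positive points.

Let $\mathcal L$ consist of the concepts whose infrequent positive points have empirical mass greater than $\alpha+2\tau$. We claim that $|\mathcal L|<t$. Indeed, by the first property, the average of any $t$ concepts exceeds $\alpha+\tau$ at fewer than $t$ points. The infrequent ones among these points have empirical mass at most $\tau$ in total. So the $t$ concepts cannot all lie in $\mathcal L$.

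If the target is not in $\mathcal L$, then $h_0$ has error at most $\alpha+2\tau+\zeta(1+t/\tau)\le\alpha+3\tau$. Querying the errors of $h_0$ and of the members of $\mathcal L$ therefore finds a hypothesis of error at most $\alpha+4\tau$. Rescaling $\tau$ finishes the proof. ■

## 6 A converse to Kearns's theorem

**Theorem 11.** *For every class $C$, the following are equivalent.*

*(a) For every $\epsilon$, an SQU algorithm of complexity $\mathrm{poly}(n,\frac1\epsilon)$ reaches error $\epsilon$.*

*(b) For every $\epsilon$ and $\eta$, error $\epsilon$ is reached with $\mathrm{poly}(n,\frac1\epsilon,\frac1\rho)$ noisy examples and $\mathrm{poly}(n,\frac1\epsilon)+O(\log\frac1\rho)$ bits.*

*(c) For some constant $\nu>0$, the same holds with $\mathrm{poly}(n,\frac1\epsilon)\,\rho^{-2+\nu}$ bits.*

**Proof:** Fact 1 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c), and put $N=n/\epsilon$. Decreasing $\epsilon$ by a constant factor if necessary, we may suppose that $N$ is large. Let $B$ be given by Corollary 6 for the bounds in (c), and put $M=\lceil N^{2B}\rceil$. Fix any $\mathcal D$, and write $\mathrm{dist}(f,f')=\Pr_{\mathcal D}[f\neq f']$.

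We claim that there are no concepts $f_1,\dots,f_M\in C_n$ whose pairwise distances all exceed $2\epsilon$ and all lie within $1/M$ of a common value $a\in[0,1]$.

Suppose there are. By the triangle inequality they are $\epsilon$-separated. Let $r=E_jf_j$. Given $\sigma\in[-1,1]^M$, subtract its mean to obtain $\sigma'$. Then $E_j\sigma_jg_j=E_j\sigma'_jf_j$ and $E_j(\sigma'_j)^2\le1$. Since $\sigma'$ has mean zero,
$$E_x\big(E_j\,\sigma'_jf_j(x)\big)^2=\tfrac12\,E_{j,j'}\Big[\sigma'_j\sigma'_{j'}\big(a-\mathrm{dist}(f_j,f_{j'})\big)\Big]\le\frac1M.$$
Here the diagonal and off-diagonal terms each contribute at most $1/(2M)$. So the family is $N^{-B}$-scattered. This contradicts Corollary 6 and proves the claim.

The SQU algorithm sets $\tau=1/(10M)$ and draws $O(\log(2|C_n|)/\tau^2)$ unlabeled examples. With high probability these give all distances between concepts to within $\tau$. In round $i$ it does the following.

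1. Pick a surviving concept $h_i$ and query its error with tolerance $\tau$. Let $a_i\in[0,1]$ be the answer.
2. If $a_i\le3\epsilon$, output $h_i$.
3. Otherwise, discard every concept whose empirical distance from $h_i$ differs from $a_i$ by more than $2\tau$.

The target is never discarded, and any output has error at most $4\epsilon$. For $i<i'$ we have $|\mathrm{dist}(h_i,h_{i'})-a_i|\le3\tau$.

If $M(1+1/\tau)$ rounds passed without an output, then $M$ of the answers would lie in one interval of length $\tau$. The corresponding concepts would have distances within $4\tau$ of a common value, and greater than $3\epsilon-3\tau>2\epsilon$. The claim excludes this. So $O(M^2)$ queries suffice, and rescaling $\epsilon$ gives (a). ■

## 7 A matching upper bound

The next theorem shows that Theorem 8 is essentially tight. It also shows that the exponent 2 in Theorems 10 and 11 cannot be raised.

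**Theorem 12.** *For every class, error $\epsilon$ can be reached with $\mathrm{poly}(n,\frac1\epsilon,\frac1\rho)$ noisy examples and $(1+R)\cdot\mathrm{poly}(n,\log\frac1{\epsilon\rho})$ bits.*

**Proof:** As in [14], we build a branching program level by level, with $L=\lceil\log_{5/3}(2/\epsilon)\rceil$ levels. An instance is at node $(t,s)$ if exactly $s$ of the first $t$ hypotheses on its path output 1. After $L$ levels, the program outputs the majority vote. By Fact 1, we may assume that all the estimates made below are accurate.

Let $\omega_v$ be the mass reaching node $v$. We estimate the masses of true positives and of true negatives reaching $v$, each to within $\epsilon/(100L^2)$. This lets us choose correctly between two actions.

- *Freeze* $v$, making it a leaf whose label is wrong on mass at most $\frac\epsilon4(\omega_v+L^{-2})$.
- *Split* $v$, knowing that both masses are at least $\frac\epsilon8(\omega_v+L^{-2})$.

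There are at most $L^2$ nodes, so the frozen nodes contribute error at most $\epsilon/2$.

At each split node we will find a hypothesis that errs with probability at most $\frac1{10}$ on the positives reaching it, and likewise on the negatives. Given the true label, the current node determines the number $W$ of wrong votes so far. Hence the expectation of $9^W$, counted as zero on frozen paths, grows by a factor of at most $1.8$ per level. The majority vote therefore contributes error at most $(1.8/3)^L\le\epsilon/2$.

It remains to split a node. We store $m$ examples that reach it with label 0, and $m$ that reach it with label 1. Each concept accepts some number of instances from each of the two samples. For every pair of counts that occurs, take one concept with that pair as a candidate. We test the candidates one at a time by statistical queries, and keep the one with the smallest estimated sum of the two error rates.

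It is enough to show that, with high probability, every concept $h$ with the same counts as $f$ has error rates summing to at most $\frac1{20}$.

By symmetry, suppose the fraction $\pi$ of positives at the node satisfies $\epsilon/8\le\pi\le\frac12$. Let $q_y$ be the fraction of true positives among the examples labeled $y$. Bayes' rule gives
$$q_1\ge\frac{\pi}{2(\eta+\pi)},\qquad \frac{q_0}{q_1}\le\frac\eta{1-\eta}\le2\eta.$$
In particular, $q_1-q_0\ge\rho q_1$.

Let $\Delta_y$ be the mean of $h-f$ on the examples labeled $y$. The corresponding second moment is at most $2q_1+|\Delta_y|$. If $|\Delta_y|>\rho q_1/40$, then by Bernstein's inequality the counts of $h$ and $f$ agree with probability $\exp(-\Omega(m\rho^2q_1))$. A union bound over concepts and nodes rules this out for
$$m=O\Big(\frac{\log(2L|C_n|)}{\rho^2q_1}\Big)=O\big((1+R)\log(2L|C_n|)\big),$$
where we used $\rho^{-2}\le4+4R$.

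Finally, let $e_+$ and $e_-$ be the error rates of $h$ on positives and on negatives. Then $\Delta_y=e_--q_y(e_++e_-)$, so
$$e_++e_-=\frac{\Delta_0-\Delta_1}{q_1-q_0}\le\frac1{20}.$$

The learner stores at most $L^2$ concepts, the samples for one node, and counters. At a split node each label arrives with probability at least $\epsilon/(16L^2)$, so polynomially many examples suffice. ■

## 8 Conclusions

For learners of small memory, the barrier at the noise rate is not an artifact of black-box access or of cryptography. It already appears for an explicit class of subspaces. The memory needed to pass it is essentially $\eta/(\epsilon(1-2\eta)^2)$, which is what would be needed with no weak learner at all. When memory must grow subquadratically in $1/(1-2\eta)$, noise-tolerant learning coincides with learning from statistical queries and unlabeled examples, and in that model boosting fails.

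Our results do not exclude a polynomial-time strong learner for $\mathrm{SUB}$ that uses the larger amount of memory. Excluding one would imply $\mathrm P\ne\mathrm{NP}$. It would also be interesting to know whether the exponential gap of Theorem 10 can be obtained with a polynomial-time weak learner.
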